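# Conditionally positive kernels with an arbitrary null space: existence, unicity and reduction to a positive kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auffray and Barbillon attached a unique reproducing kernel semi-Hilbert space $\mathcal H_{K,P}$ to each kernel $K$ that is conditionally positive definite with respect to a finite-dimensional space $P$. They wrote it as $P\oplus\mathcal H_R$, with $R$ a positive kernel. We drop both the definiteness and the finite dimension, and give necessary and sufficient conditions for existence and for unicity. This is done among all functions on a set, and also among continuous functions when $K$ and the functions of $P$ are continuous on a locally compact, $\sigma$-compact space.

We then ask how small $R$ can be. If $\dim P\le n$, $n\ge1$, and $|K|\le1$, one can achieve
$$R(x,x)\le 1+\sqrt{n+2}-\frac2{1+\sqrt{n+2}}.$$
This is optimal for $n=1,2,3,7,23$ and asymptotically optimal as $n\to\infty$. Finally, on $[0,1]^d$, the decomposition holds within continuous functions for every pointwise closed $P$ and every $P$-conditionally positive $C^s$ kernel if and only if $s>d/2$.

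**Keywords:** conditionally positive kernel, R.K.H.S, native space, projection constant, equiangular lines.

## 1 Introduction

Splines, radial basis functions and intrinsic kriging all use kernels $K$ that are positive only on the measures annihilating a space $P$ of functions. The associated function spaces are the native spaces of Madych and Nelson [9], Schaback [10] and Wendland [15]. Auffray and Barbillon [4] relaxed the strict positivity required there, and obtained a theory containing Aronszajn's theorem [3]. With the terminology recalled below, their result is the following.

**Theorem 1.1 ([4], Theorem 4.1 and Proposition 4.2).** *Let $P$ be finite-dimensional. Let $K$ be $P$-conditionally positive, and definite in the sense that $P\cap\mathcal F_{K,P}=\{0\}$.*

1. *$K$ has a unique $P$-reproducing kernel semi-Hilbert space ($P$-R.K.S.H.S), denoted $\mathcal H_{K,P}$.*
2. *Each minimal $P$-unisolvent set $\Xi$ gives a positive kernel $K^\Xi$ such that $\mathcal H_{K,P}=P\oplus\mathcal H_{K^\Xi}$.*

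This statement calls for two remarks.

First, natural null spaces can be infinite-dimensional. The kernel $|x_1-y_1|\,|x_2-y_2|$ on $\mathbb R^2$ is conditionally positive with respect to the functions $a(x_1)+b(x_2)$. For a continuous kernel like this one, we want a space of continuous functions.

Secondly, point 1 is proved through point 2, by reduction to a positive kernel. The theorem does not say how large that kernel must be, or whether such a reduction survives in infinite dimension.

We answer these questions in two settings. The ambient space $\mathcal A$ is either $\mathbb R^E$, for any set $E$, or $C(E)$, for continuous data on a locally compact, $\sigma$-compact Hausdorff space $E$. The kernel is only assumed to be $P$-conditionally positive, and $\overline P$ is the pointwise closure of $P$.

- A $P$-R.K.S.H.S exists in $\mathcal A$ if and only if $\mathcal F_{K,P}\cap\overline P\subset P$. There is exactly one if and only if $\overline P\cap\mathcal A=P$ (Theorem 4.1).
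- If $\dim P\le n$ and $|K(x,y)|\le b(x)b(y)$ with $b>0$, then $\mathcal H_{K,P}=P\oplus\mathcal H_R$ with $R(x,x)\le C_n\,b(x)^2$. The best constant satisfies $C_n\le1+\sqrt n$ and $C_n\sim\sqrt n$, and we compute it for $n=1,2,3,7,23$ (Theorem 5.1).
- In $\mathcal A=C([0,1]^d)$, a decomposition $P\oplus\mathcal H_R$ exists for all couples $(K,P)$ with $K$ of class $C^s$ and $\overline P\cap\mathcal A=P$ exactly when $s>d/2$ (Theorem 6.1). So the spaces of Theorem 4.1 cannot all be built as in Theorem 1.1.

The closest general theory is that of Schwartz [11], developed for conditional positivity in Gauthier's thesis [8]. When $\mathcal A=\mathbb R^E$ and $P=\overline P$, existence and unicity follow from Schwartz's theorem applied to $\mathbb R^E/P$, and we claim no novelty for that case. Applying his theorem to $C(E)/P$ requires positivity on all compactly supported Radon measures annihilating $P$. We assume it only for finitely supported ones.

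Other extensions concern operator-valued kernels [5] and distributions with a finite-dimensional null space [14]. The extension of general bilinear forms from subspaces of $\mathcal L_1$-spaces, which is related to Section 6, is studied in [6].

The usual positive kernels are obtained by applying $\mathrm{Id}-\pi$ to both variables of $K$, where $\pi$ is a projector onto $P$ ([4], [10], [13]). For finite $E$ and $|K|\le1$, the norm bound on $\pi$ given by the Kadec–Snobar theorem [17] yields $(1+\sqrt n)^2$. Theorem 5.1 replaces this order $n$ by the exact order $\sqrt n$.

Section 2 fixes the notation, and Section 3 builds the objects induced by $K$. Section 4 treats existence and unicity. Section 5 finds the smallest positive kernel, and Section 6 proves the smoothness threshold.

## 2 Definitions and notation

Throughout,

- $E$ is a nonempty set;
- $P$ is a vector subspace of $\mathbb R^E$, of any dimension;
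- $K:E\times E\to\mathbb R$ is symmetric, and $K_x=K(x,\cdot)$.

### 2.1 Finitely supported measures

Let $\mathcal M$ be the space of finite sums $\lambda=\sum\lambda_i\delta_{x_i}$, and put $\lambda(f)=\sum\lambda_if(x_i)$. Every linear form $\ell$ on $\mathcal M$ is $\lambda\mapsto\lambda(f)$, with $f(x)=\ell(\delta_x)$.

We write $\mathcal M_P$ for the measures vanishing on $P$. The elements of $\mathcal M$ and $\mathcal M_P$ supported in $X$ form $\mathcal M(X)$ and $\mathcal M_P(X)$. Set
$$F_K(\lambda)=\sum\lambda_iK_{x_i},\qquad \langle\lambda,\mu\rangle_K=\mu(F_K(\lambda)),\qquad \mathcal F_{K,P}=F_K(\mathcal M_P).$$

**Definition 2.1.** $K$ is *$P$-conditionally positive* if $\langle\lambda,\lambda\rangle_K\ge0$ on $\mathcal M_P$. It is *positive* if this holds on $\mathcal M$.

The reproducing kernel Hilbert space of a positive kernel $R$ is denoted $\mathcal H_R$.

If $\dim P=n<\infty$, there are a set $\Xi=\{\xi_1,\dots,\xi_n\}$, called minimal unisolvent, and a basis $(h_k)$ of $P$ with $h_k(\xi_j)=\mathbf 1_{j=k}$. The measures
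$$\delta_x^\Xi=\delta_x-\sum_kh_k(x)\delta_{\xi_k}$$
span $\mathcal M_P$, and $K^\Xi(x,y)=\langle\delta^\Xi_x,\delta^\Xi_y\rangle_K$.

### 2.2 Closed null spaces

Put
$$\overline P=\{f\in\mathbb R^E:\lambda(f)=0\text{ for all }\lambda\in\mathcal M_P\}.$$
By finite-dimensional duality, $f\in\overline P$ if and only if $f$ agrees on each finite set with an element of $P$. Thus $\overline P$ is the closure of $P$ for pointwise convergence, and $\overline P=P$ when $\dim P<\infty$.

We always work in one of two settings.

- **(A)** $\mathcal A=\mathbb R^E$.
- **(C)** $E$ is a locally compact, $\sigma$-compact Hausdorff space, $K$ is continuous, and $P\subset\mathcal A=C(E)$.

**Definition 2.2.** $P$ is *closed in $\mathcal A$* if $\overline P\cap\mathcal A=P$.

For example, the functions $a(x_1)+b(x_2)$ in $\mathcal A$ form a closed space, since they are characterized by the vanishing of mixed differences.

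## 3 Seminorms and Hilbert space induced by $K$

### 3.1 A dominating seminorm

No positivity is assumed in this subsection. The construction is of Arens–Eells type [1]. Related dominations of compact bilinear forms appear in [2].

**Proposition 3.1.** *Let $K$ be bounded, and let $\rho(x,y)=\|K_x-K_y\|_\infty$. There is a seminorm $\|\cdot\|_*$ on $\mathcal M$ such that*
$$|\langle\lambda,\mu\rangle_K|\le\|\lambda\|_*\|\mu\|_*,\tag{3.1}$$
$$\|\delta_x\|_*\le\|K\|_\infty^{1/2},\qquad\|\delta_x-\delta_y\|_*\le\sqrt{2\rho(x,y)}.\tag{3.2}$$

**Proof.** Call $\delta_x$ and $\delta_x-\delta_y$ atoms. Give each atom $a$ the cost $c(a)$ on the corresponding right-hand side of (3.2). Since $\rho\le2\|K\|_\infty$, we have
$$|\langle\delta_x,\delta_z\rangle_K|\le\|K\|_\infty,\qquad|\langle\delta_x-\delta_y,\delta_z\rangle_K|\le\rho(x,y)\le\sqrt{2\rho(x,y)\|K\|_\infty}.$$
By symmetry of $K$,
$$|\langle\delta_x-\delta_y,\delta_z-\delta_t\rangle_K|\le2\min\{\rho(x,y),\rho(z,t)\}.$$
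Hence $|\langle a,a'\rangle_K|\le c(a)c(a')$ for all atoms. Define $\|\lambda\|_*$ as the infimum of $\sum|\alpha_i|c(a_i)$ over finite representations $\lambda=\sum\alpha_ia_i$. Then (3.2) is immediate, and (3.1) follows by bilinearity. □

**Proposition 3.2.** *For $E$ and $K$ as in (C), there is a seminorm satisfying (3.1) such that $\|\delta_y-\delta_x\|_*\to0$ as $y\to x$. In particular, every $\|\cdot\|_*$-bounded linear form on $\mathcal M$ is given by a continuous function.*

**Proof.** Choose a continuous $\gamma:E\to[0,\infty)$ with compact sublevel sets. Let $m(t)$ be the maximum of $|K|$ on $\{\gamma\le t\}^2$, or $0$ if this set is empty. As $m$ is nondecreasing, there is a continuous function $B$ with $B(t)\ge(1+t)(1+m(t))$.

Put $b=B\circ\gamma\ge1$ and $\widetilde K(x,y)=K(x,y)/(b(x)b(y))$. Then
$$|\widetilde K(x,z)|\le\frac1{1+\max\{\gamma(x),\gamma(z)\}}.$$
As $y\to x$, $\widetilde K_y\to\widetilde K_x$ uniformly on compact sets. Together with the displayed bound, this gives $\widetilde\rho(x,y):=\|\widetilde K_x-\widetilde K_y\|_\infty\to0$.

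Let $\|\cdot\|_\sim$ be the seminorm of Proposition 3.1 for $\widetilde K$. Set $b\lambda=\sum\lambda_ib(x_i)\delta_{x_i}$ and $\|\lambda\|_*=\|b\lambda\|_\sim$. Since $\langle\lambda,\mu\rangle_K=\langle b\lambda,b\mu\rangle_{\widetilde K}$, inequality (3.1) holds. Moreover,
$$\|\delta_y-\delta_x\|_*\le|b(y)-b(x)|+b(x)\sqrt{2\widetilde\rho(x,y)}\longrightarrow0.\qquad\square$$

**Corollary 3.1.** *Let $E$ and $K$ be as in (C), and let $V\subset\mathcal M$ be a subspace on which $\langle\lambda,\lambda\rangle_K\ge0$. Then*
$$P_V=\{f\in C(E):\lambda(f)=0\text{ for all }\lambda\in V\}$$
*is closed in $C(E)$, and $K$ is $P_V$-conditionally positive.*

**Proof.** Closedness follows from $V\subset\mathcal M_{P_V}$. Suppose $\lambda$ is outside the $\|\cdot\|_*$-closure of $V$. The Hahn–Banach theorem and Proposition 3.2 give $f\in P_V$ with $\lambda(f)\ne0$. So $\mathcal M_{P_V}$ lies in that closure, on which the form is positive by (3.1). □

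### 3.2 The Hilbert space $\mathcal G$

From here to the end of Section 5, $K$ is $P$-conditionally positive. Let $\mathcal G$ be the completion of the quotient of $(\mathcal M_P,\langle\cdot,\cdot\rangle_K)$ by its null space. Write $[\lambda]$ for the image of $\lambda$ in $\mathcal G$.

Following the dual description of native spaces in [9], let $\mathcal N$ be the set of $f\in\mathcal A$ for which some $g\in\mathcal G$ satisfies
$$\lambda(f)=\langle g,[\lambda]\rangle\qquad\text{for all }\lambda\in\mathcal M_P.$$
This $g$ is unique, and we call it $Jf$. The map $J:\mathcal N\to\mathcal G$ is linear, $\mathcal F_{K,P}\subset\mathcal N$, and
$$\ker J=\overline P\cap\mathcal A,\qquad JF_K(\lambda)=[\lambda]\quad(\lambda\in\mathcal M_P).\tag{3.3}$$

**Proposition 3.3.** *$J$ is onto. Suppose moreover that $K$ is bounded in setting (A), or that $E$ is compact in setting (C). Then each $g\in\mathcal G$ has a preimage $f_0$ with*
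$$|f_0(x)|\le\|K\|_\infty^{1/2}\|g\|,\qquad|f_0(x)-f_0(y)|\le\sqrt{2\rho(x,y)}\,\|g\|.\tag{3.4}$$

**Proof.** Consider $\ell(\lambda)=\langle g,[\lambda]\rangle$ on $\mathcal M_P$. In setting (A), any linear extension of $\ell$ to $\mathcal M$ gives a preimage.

In setting (C), (3.1) gives $|\ell(\lambda)|\le\|g\|\,\|\lambda\|_*$. Extend $\ell$ to $\mathcal M$ with the same bound. The resulting function is continuous by Proposition 3.2.

The same extension, with the seminorm of Proposition 3.1, gives (3.4). When $E$ is compact and $K$ is continuous, $\rho(x,y)\to0$ as $y\to x$, so this preimage is continuous too. □

## 4 $P$-reproducing kernel semi-Hilbert spaces

### 4.1 Statement

**Definition 4.1.** A *$P$-R.K.S.H.S of $K$ in $\mathcal A$* is a subspace $\mathcal H\subset\mathcal A$ with a positive symmetric bilinear form such that

1. the null space of the form is $P$, and $\mathcal H/P$ is complete;
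2. $\mathcal F_{K,P}\subset\mathcal H$, and
$$\lambda(f)=\langle f,F_K(\lambda)\rangle_{\mathcal H}\qquad(f\in\mathcal H,\ \lambda\in\mathcal M_P).\tag{4.1}$$

Formula (4.1) forces $\langle F_K(\lambda),F_K(\mu)\rangle_{\mathcal H}=\langle\lambda,\mu\rangle_K$ on $\mathcal M_P$. When $\dim P<\infty$, it suffices to impose it for $\lambda=\delta_x^\Xi$, and this is the reproducing property of [4]. Under the hypotheses of Theorem 1.1, the two definitions therefore agree.

**Theorem 4.1.** *In setting (A) or (C), let $K$ be $P$-conditionally positive.*

1. *$K$ has a $P$-R.K.S.H.S in $\mathcal A$ if and only if $\mathcal F_{K,P}\cap\overline P\subset P$.*
2. *It has exactly one if and only if $P$ is closed in $\mathcal A$. That space, denoted $\mathcal H_{K,P}$, is $\mathcal N$ with the form $\langle Jf,Jf'\rangle$.*
3. *Let $P$ be closed in $\mathcal A$, with $K$ bounded in setting (A) or $E$ compact in setting (C). Each $f\in\mathcal H_{K,P}$ is congruent modulo $P$ to a function $f_0$ satisfying (3.4), with $\|f\|_{\mathcal H_{K,P}}$ in place of $\|g\|$.*

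The constants in point 3 do not depend on $P$.

### 4.2 Existence

Suppose $\mathcal H$ exists, and let $f=F_K(\lambda)\in\overline P$ with $\lambda\in\mathcal M_P$. Then $\langle f,f\rangle_{\mathcal H}=\lambda(f)=0$, so $f\in P$.

Conversely, assume $\mathcal F_{K,P}\cap\overline P\subset P$. Choose an algebraic complement $\mathcal G_1$ of $\{[\lambda]:\lambda\in\mathcal M_P\}$ in $\mathcal G$. By Proposition 3.3, there is a linear map $S:\mathcal G_1\to\mathcal N$ with $JS=\mathrm{Id}$. Set
$$\mathcal H_0=P+\mathcal F_{K,P}+S(\mathcal G_1),\qquad\langle f,f'\rangle_{\mathcal H_0}=\langle Jf,Jf'\rangle.$$
Then $J(\mathcal H_0)=\mathcal G$.

If $J(p+F_K(\lambda)+Sg)=0$, then $[\lambda]+g=0$, so $g=0$ and $[\lambda]=0$. By (3.3), $F_K(\lambda)\in\mathcal F_{K,P}\cap\overline P\subset P$. Hence
$$\mathcal H_0\cap\overline P=P.\tag{4.2}$$
So the null space of $\mathcal H_0$ is $P$, and $\mathcal H_0/P$ is isometric to $\mathcal G$. Formula (4.1) follows from (3.3). This proves point 1.

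### 4.3 Unicity

Let $P$ be closed in $\mathcal A$. The existence condition holds because $\mathcal F_{K,P}\subset\mathcal A$. Let $\mathcal H$ be any $P$-R.K.S.H.S in $\mathcal A$.

The map $[\lambda]\mapsto F_K(\lambda)+P$ extends to an isometry $U:\mathcal G\to\mathcal H/P$. If $f+P$ is orthogonal to its range, (4.1) gives $f\in\overline P\cap\mathcal A=P$. Thus $U$ is onto.

Formula (4.1) now says that each $f\in\mathcal H$ lies in $\mathcal N$, with $Jf=U^{-1}(f+P)$. So the form of $\mathcal H$ is $\langle Jf,Jf'\rangle$, and $J(\mathcal H)=\mathcal G$. Since $\mathcal H$ contains $P=\ker J$, we get $\mathcal H=\mathcal N$. Point 3 then follows from Proposition 3.3.

Now suppose that $P$ is not closed in $\mathcal A$ and that a $P$-R.K.S.H.S exists. Take $p_0\in(\overline P\cap\mathcal A)\setminus P$. By (4.2), $p_0\notin\mathcal H_0$. Give $\mathcal H_0\oplus\mathbb Rp_0$ the form
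$$\langle f+\alpha p_0,f'+\alpha'p_0\rangle=\langle f,f'\rangle_{\mathcal H_0}+\alpha\alpha'.$$
Every $\lambda\in\mathcal M_P$ vanishes on $p_0$, so this is a second $P$-R.K.S.H.S. □

**Remark 1.** The definiteness condition of Theorem 1.1 is unnecessary in finite dimension, and it is insufficient in infinite dimension. Let $E=\mathbb N$, and let $P$ consist of the finitely supported functions vanishing at $0$. Take $g=\mathbf 1_{\{0\}}$, $f=1-g$ and $K=f\otimes g+g\otimes f$. Then $\mathcal M_P=\mathbb R\delta_0$, $K(0,0)=0$ and $\mathcal F_{K,P}=\mathbb Rf$. So $K$ is $P$-conditionally positive and $P\cap\mathcal F_{K,P}=\{0\}$. But $f\in\overline P\setminus P$, so no $P$-R.K.S.H.S exists.

## 5 Splitting of an R.K.S.H.S

### 5.1 Preliminaries

In this section $P$ is closed in $\mathcal A$.

**Definition 5.1.** Let $R$ be a positive kernel.

- $R$ is *equivalent to $K$* if $\langle\lambda,\lambda\rangle_R=\langle\lambda,\lambda\rangle_K$ on $\mathcal M_P$.
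- $R$ *splits* $\mathcal H_{K,P}$ if $\mathcal H_{K,P}=P\oplus\mathcal H_R$ and the form of $\mathcal H_{K,P}$ restricts to the inner product of $\mathcal H_R$.

A *feature map* is a map $\varphi:E\to\mathcal G$ such that
$$\sum\lambda_i\varphi(x_i)=[\lambda]\qquad\text{for all }\lambda=\sum\lambda_i\delta_{x_i}\in\mathcal M_P.\tag{5.1}$$

**Lemma 5.1.** *$R$ splits $\mathcal H_{K,P}$ if and only if $R(x,y)=\langle\varphi(x),\varphi(y)\rangle$ for a feature map such that $\langle g,\varphi(\cdot)\rangle\in\mathcal A$ for all $g\in\mathcal G$. In particular, a splitting kernel is equivalent to $K$. In setting (C) with $\dim P<\infty$, every feature map is continuous.*

**Proof.** Given such a $\varphi$, put $Sg=\langle g,\varphi(\cdot)\rangle$. By (5.1), $Sg\in\mathcal N$ and $JSg=g$. Hence $S$ is isometric and $\mathcal N=P\oplus S(\mathcal G)$. Also $R_x=S\varphi(x)$ and $\langle Sg,R_x\rangle=Sg(x)$. So $S(\mathcal G)=\mathcal H_R$.

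Conversely, if $R$ splits, then $J:\mathcal H_R\to\mathcal G$ is unitary. Put $\varphi(x)=JR_x$. Then $\langle Jf,\varphi(x)\rangle=f(x)$ for all $f\in\mathcal H_R$. This gives the formula for $R$, the membership in $\mathcal A$, and (5.1).

If $\dim P<\infty$, (5.1) gives
$$\varphi(x)=[\delta_x^\Xi]+\sum_kh_k(x)\varphi(\xi_k).$$
In setting (C), $K^\Xi$ and the $h_k$ are continuous, hence so is $\varphi$. □

### 5.2 A trace formula

A *design* $w$ is a finite set $X=\{x_1,\dots,x_N\}\subset E$ with weights $w_i>0$ of sum $1$. For $v\in\mathbb R^N$, put $\lambda_v=\sum\sqrt{w_i}\,v_i\delta_{x_i}$. Define
$$A_w=\big(\sqrt{w_iw_j}\,K(x_i,x_j)\big)_{i,j},\qquad Z_w=\{v:\lambda_v\in\mathcal M_P\}.$$
Then $\langle\lambda_u,\lambda_v\rangle_K=u^TA_wv$ and $Z_w^\perp=\{(\sqrt{w_i}\,p(x_i))_i:p\in P\}$.

For a subspace $Z$ with orthonormal basis $(v_k)$, write $\operatorname{tr}(A|Z)=\sum_kv_k^TAv_k$. Set
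$$t(w)=\operatorname{tr}(A_w|Z_w),\qquad\tau=\sup_wt(w).$$

**Proposition 5.1.**

1. *Every positive kernel $R$ equivalent to $K$ satisfies $\sum w_iR(x_i,x_i)\ge t(w)$ for every design $w$.*
2. *If $\tau<\infty$, some feature map satisfies $\|\varphi(x)\|^2\le\tau$ for all $x$.*

*Consequently, if $\mathcal A=\mathbb R^E$ or $\dim P<\infty$, the minimum of $\sup_xR(x,x)$ over splitting kernels is $\tau\in[0,\infty]$.*

The proof of point 2 uses the separation argument familiar from Pietsch's factorization theorem [17].

**Proof.** The matrix $(\sqrt{w_iw_j}R(x_i,x_j))$ is positive semidefinite and has the same quadratic form as $A_w$ on $Z_w$. Its trace is therefore at least $t(w)$, which is point 1.

For point 2 we begin with a single design.

**Lemma 5.2.** *For each design $w$, some feature map satisfies $\sum w_i\|\varphi(x_i)\|^2=t(w)$.*

**Proof.** Let $(v_k)$ be an orthonormal basis of $Z_w$, and set
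$$\varphi(x_i)=w_i^{-1/2}\sum_k(v_k)_i\,[\lambda_{v_k}].$$
By orthonormality, (5.1) holds for each $\lambda_{v_k}$, hence on $\mathcal M_P(X)$. For the same reason,
$$\sum_iw_i\|\varphi(x_i)\|^2=\sum_k\|[\lambda_{v_k}]\|^2=t(w).$$
The linear map $\delta_{x_i}\mapsto\varphi(x_i)$ on $\mathcal M(X)$ and the map $\lambda\mapsto[\lambda]$ on $\mathcal M_P$ agree on the intersection of their domains. They have a common linear extension to $\mathcal M$, which extends $\varphi$ to a feature map. □

Fix a finite nonempty $X$ and $\varepsilon\in(0,1]$. Let $D$ be the set of $a\in\mathbb R^X$ such that some feature map has $\|\varphi(x)\|^2\le a_x$ on $X$. This set is nonempty and convex.

Suppose $D$ misses the open convex set $(-\infty,\tau+\varepsilon)^X$. A separating linear form has nonnegative coefficients $w_x$, which we normalize to have sum $1$. Then $\sum w_xa_x\ge\tau+\varepsilon$ on $D$. This contradicts Lemma 5.2, applied on the support of $w$. So some feature map has $\|\varphi\|^2\le\tau+\varepsilon$ on $X$.

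Let $\mathcal B$ be the closed ball of radius $\sqrt{\tau+1}$ in $\mathcal G$, with the weak topology. In the compact space $\mathcal B^E$, consider the maps that satisfy (5.1) on $\mathcal M_P(X)$ and $\|\varphi\|^2\le\tau+\varepsilon$ on $X$. They form a closed set. It is nonempty, since it contains the preceding feature map redefined as $0$ off $X$.

As $X$ and $\varepsilon$ vary, these sets have the finite intersection property. A common point proves point 2. The last assertion follows from Lemma 5.1. □

### 5.3 The best constant in finite dimension

For $n\ge1$, put
$$\beta_n=\frac{2+(n-1)\sqrt{n+2}}{n+1}=\sqrt{n+2}-\frac2{1+\sqrt{n+2}}.$$
This sequence increases, $\beta_1=1$, and $\beta_n\le\sqrt n$.

**Theorem 5.1.** *Let $n\ge1$ and $\dim P\le n$. Let $K$ be $P$-conditionally positive, and let $b:E\to(0,\infty)$ satisfy $|K(x,y)|\le b(x)b(y)$. Then $\mathcal H_{K,P}$ is split by a kernel $R$, continuous in setting (C), such that*
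$$R(x,x)\le(1+\beta_n)\,b(x)^2\qquad(x\in E).$$
*Let $C_n$ be the least constant that can replace $1+\beta_n$ for all such data. Then $C_n/\sqrt n\to1$. Moreover $C_n=1+\beta_n$ for $n=1,2,3,7,23$, that is,*
$$C_1=2,\quad C_2=\frac73,\quad C_3=\frac{3+\sqrt5}2,\quad C_7=\frac72,\quad C_{23}=\frac{17}3.$$

A suitable $b$ always exists, because $K-K^\Xi$ has finite rank and $K^\Xi$ is positive. So the theorem applies to every couple covered by Theorem 1.1.

We use the bound of Deręgowska and Lewandowska on maximal projection constants, combined with the Chalmers–Lewicki formula ([7], Theorems 1.1 and 2.3). It states that for every orthogonal projection $Q$ of rank $r\ge2$ in $\mathbb R^N$ and every probability vector $w$,
$$\sum_{i,j}\sqrt{w_iw_j}\,|Q_{ij}|\le\beta_r.\tag{5.2}$$
For $r\le1$, the Cauchy–Schwarz inequality bounds the sum by $1$.

Sivashankar, Tang and Wakhare [12] use the same bound, with equiangular lines as extremal examples, to estimate graph eigenvalues. Proposition 5.1 is what links it to the present problem.

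**Proof.** First let $b=1$. Given a design, let $Q$ be the orthogonal projection onto $Z_w^\perp$. Its rank is at most $n$, so (5.2) gives
$$t(w)=\operatorname{tr}A_w-\operatorname{tr}(QA_w)\le1+\beta_n.$$
Proposition 5.1 yields a feature map with $\|\varphi\|^2\le1+\beta_n$.

For general $b$, apply this in setting (A) to $K/(b\otimes b)$ and $P/b$, obtaining a feature map $\widetilde\varphi$. The map $\lambda\mapsto b\lambda$ is an isometry from $\mathcal M_P$ onto $\mathcal M_{P/b}$ for the two forms, so it identifies their completions. Then $\varphi=b\widetilde\varphi$ is a feature map for $(K,P)$. Lemma 5.1 gives the required kernel.

The lower bounds come from the following construction.

**Lemma 5.3.** *Let $N\ge n$ and $0<\alpha\le1$. Suppose that $u_1,\dots,u_N$ are unit vectors of $\mathbb R^n$ with $|\langle u_i,u_j\rangle|\le\alpha$ for $i\neq j$. Then*
$$C_n\ge2+\Big(\frac1\alpha-1\Big)\Big(1-\frac nN\Big).$$

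**Proof.** Let $E=\{1,\dots,N\}\times\{1,\dots,L\}$. Let $P$ consist of the functions $(i,a)\mapsto\langle z,u_i\rangle$, $z\in\mathbb R^n$, and put
$$K((i,a),(j,c))=-\frac{\langle u_i,u_j\rangle}\alpha+\Big(\frac1\alpha-1\Big)\mathbf 1_{i=j}+2\cdot\mathbf 1_{(i,a)=(j,c)}.$$
This equals $1$ on the diagonal and $-1$ when $i=j$, $a\ne c$. It lies in $[-1,1]$ when $i\ne j$. The first term induces the zero form on $\mathcal M_P$, and the other two are positive kernels. So $K$ is $P$-conditionally positive.

Take $w$ uniform on $E$. The matrix $(\mathbf 1_{i=j})/L$ is the orthogonal projection onto the vectors depending only on $i$. They form an $N$-dimensional space containing $Z_w^\perp$, and $\dim Z_w^\perp\le n$. Hence
$$t(w)\ge\Big(\frac1\alpha-1\Big)\frac{N-n}N+2\,\frac{NL-n}{NL}.$$
Apply point 1 of Proposition 5.1 and let $L\to\infty$. □

For $n=1$, the choice $N=\alpha=1$ gives $C_1\ge2$. For $n=2,3,7,23$, there are $N=n(n+1)/2$ equiangular lines in $\mathbb R^n$ with $\alpha=(n+2)^{-1/2}$; see [7]. The bound of Lemma 5.3 then equals $1+\beta_n$.

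For large $n$ we use vectors carried by the lines of a finite plane, in the spirit of [16]. Let $q\equiv3\pmod4$ be prime. Let $\sigma$ be the Legendre symbol on $\mathbb F_q$, modified by $\sigma(0)=1$. For $c\ne0$, the classical quadratic character sum gives
$$\sum_t\sigma(t)\sigma(t+c)=-1+\sigma(c)+\sigma(-c)=-1.$$

For each of the $q(q+1)$ affine lines $\ell$ of $\mathbb F_q^2$, fix a bijection $\iota_\ell:\ell\to\mathbb F_q$. For $c\in\mathbb F_q$, define a unit vector of $\mathbb R^{q^2}$ by
$$u_{\ell,c}(z)=q^{-1/2}\sigma(\iota_\ell(z)+c)\quad(z\in\ell),\qquad u_{\ell,c}(z)=0\quad(z\notin\ell).$$
Distinct vectors on the same line have inner product $-1/q$, and distinct lines share at most one point. So Lemma 5.3 applies with $\alpha=1/q$ and $N=q^2(q+1)$. It gives
$$C_{q^2}\ge2+\frac{q(q-1)}{q+1}>q.$$

The sequence $(C_n)$ is nondecreasing. By the prime number theorem for progressions, the ratio of consecutive primes $q\equiv3\pmod 4$ tends to $1$. Thus $\liminf C_n/\sqrt n\ge1$, and the upper bound completes the proof. □

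**Remark 2.** Let $E$ be a set of diameter $\Delta\in(0,\infty)$ in a Hilbert space. Take for $P$ the constants, and put $K(x,y)=\Delta^2/4-\|x-y\|^2/2$. Feature maps are then isometric embeddings of $E$, and $C_1=2$ gives the radius $\Delta/\sqrt2$ of Jung's theorem. Theorem 5.1 thus extends Jung's theorem in Hilbert space to finite-dimensional null spaces.

## 6 Splitting for smooth kernels

We now take $E=[0,1]^d$, in setting (C). For $s>0$, $C^s$ denotes the usual Hölder space. For integer $s$, it is the space of $s$ times continuously differentiable functions. On a cube, we define it by restriction from the whole Euclidean space. Let $\mathcal S^s$ be the Banach space of symmetric kernels in $C^s(E\times E)$.

**Theorem 6.1.**

1. *Let $s>d/2$. If $P$ is closed in $C(E)$ and $K\in\mathcal S^s$ is $P$-conditionally positive, then $\mathcal H_{K,P}$ is split by a continuous kernel with $R(x,x)\le c(s,d)\|K\|_{C^s}$.*
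2. *Let $0<s\le d/2$. For every $K$ in a dense $G_\delta$ subset of $\mathcal S^s$, there is a space $P$, closed in $C(E)$, such that*
   - *$K$ is $P$-conditionally positive;*
   - *for every positive kernel $R$ equivalent to $K$, the function $R(x,x)$ is unbounded on every nonempty open set;*
   - *no kernel splits $\mathcal H_{K,P}\subset C(E)$.*

The exponent $d/2$ is that of Bernstein's theorem on absolutely convergent Fourier series. Point 1 uses the classical idea of dominating a symmetric kernel by a positive one [11].

### 6.1 Above the threshold

By homogeneity, assume $\|K\|_{C^s}\le1$. Let $\mathcal W$ be the $L^2$-Sobolev space on the cube of some order strictly between $d/2$ and $s$. The standard embeddings $C^s(E)\subset\mathcal W\subset C(E)$ are compact.

The map $x\mapsto K_x$ is continuous into $C(E)$ and has relatively compact range in $\mathcal W$. It is therefore continuous into $\mathcal W$. Let $k_x\in\mathcal W$ represent evaluation at $x$. The unit ball of $\mathcal W$ is equicontinuous, so $x\mapsto k_x$ is continuous too. Hence $\psi(x)=(K_x+k_x)/2$ is continuous, with norm bounded in terms of $s$ and $d$.

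For $\lambda\in\mathcal M_P$, the inequality $\langle a,a'\rangle\le\|(a+a')/2\|^2$ gives
$$\|[\lambda]\|^2=\Big\langle\sum\lambda_iK_{x_i},\sum\lambda_ik_{x_i}\Big\rangle_{\mathcal W}\le\Big\|\sum\lambda_i\psi(x_i)\Big\|^2_{\mathcal W}.$$
So $\sum\lambda_i\psi(x_i)\mapsto[\lambda]$ is a well-defined contraction on a subspace of $\mathcal W$. Extend it by continuity, and by $0$ on the orthogonal complement, to a contraction $\Gamma:\mathcal W\to\mathcal G$. Then $\Gamma\circ\psi$ is a continuous feature map, and Lemma 5.1 proves point 1. □

### 6.2 At and below the threshold

For a nonempty open set $U\subset E$, let $\nu_U(K)$ be the supremum of the trace norms $\|A_w\|_1$ over designs in $U$.

**Lemma 6.1.** *$\nu_U$ is unbounded on the unit ball of $\mathcal S^{d/2}$.*

**Proof.** Let $\eta$ equal $1$ on $[0,\frac12)\times[0,1)^{d-1}$, $-1$ on the rest of $[0,1)^d$, and $0$ elsewhere. Choose $\theta\in C_c^\infty((0,1)^d)$ with $\int\theta=0$ and $\int\theta\eta=1$.

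For a dyadic cube $I$ of volume $|I|$, let $\theta_I$ and $\eta_I$ be these functions carried to $I$ by translation and dilation. The Haar functions $e_I=|I|^{-1/2}\eta_I$ are orthonormal, and
$$\int\theta_Ie_I=|I|^{1/2},\qquad\int\theta_Ie_{I'}=0\quad\text{if }|I'|\ge|I|,\ I'\ne I.\tag{6.1}$$

*Construction.* Fix a dyadic cube $I_0\subset U$. Let $m$ and $L_1<\dots<L_m$ be powers of $2^d$. Cut $I_0$ into $m$ equal dyadic cubes $B_a$, indexed by $a\in\mathbb Z/m\mathbb Z$. For each $i\in\{1,\dots,m\}$, cut each $B_a$ into $L_i$ equal dyadic cubes $I(i,a,u)$. Their volume is $\omega_i=|I_0|/(mL_i)$.

Let $H^i$ be the Sylvester–Hadamard matrix of order $L_i$. It is symmetric, has entries $\pm1$, and $L_i^{-1/2}H^i$ is orthogonal. Put
$$K^{(i)}=\omega_i^{1/2}\sum_{a,u,u'}H^i_{uu'}\;\theta_{I(i,a,u)}\otimes\theta_{I(i,i-a,u')},$$
$$T^{(i)}=L_i^{-1/2}\sum_{a,u,u'}H^i_{uu'}\;e_{I(i,a,u)}\otimes e_{I(i,i-a,u')}.$$
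The kernels $K=\sum_iK^{(i)}$ and $T=\sum_iT^{(i)}$ are symmetric.

*Norms.* The blocks $B_a\times B_{i-a}$ are disjoint for distinct couples $(i,a)$. Hence $K$ is a sum of disjointly supported functions
$$z\mapsto\pm r^{d/2}(\theta\otimes\theta)\big((z-z_0)/r\big),\qquad r\le1.$$
These have uniformly bounded $C^{d/2}$ norms. At any two points, at most two of them contribute to a derivative of $K$. So $\|K\|_{C^{d/2}}\le c(\theta,d)$, independently of $m$ and the $L_i$.

In the orthonormal system of the $e_I$ used above, $T$ has a block diagonal matrix with orthogonal blocks. So $T$ and each $T^{(i)}$ define operators of norm $1$ on $L^2$.

*Pairing.* By (6.1),
$$\iint K^{(i)}T^{(i)}=\omega_i^{1/2}L_i^{-1/2}\cdot mL_i^2\,\omega_i=|I_0|^{3/2}m^{-1/2},$$
and $\iint K^{(i)}T^{(l)}=0$ for $l<i$.

For $l>i$, let $\Pi_l$ be the orthogonal projection onto the span of the Haar functions occurring in $T^{(l)}$. For fixed $f,g\in L^2$, Bessel's inequality gives
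$$\Big|\iint(f\otimes g)\,T^{(l)}\Big|\le\|\Pi_lf\|_2\|g\|_2\longrightarrow0\qquad(L_l\to\infty).$$
Each $K^{(i)}$ is a finite sum of such products. We can therefore choose the $L_l$ successively so that
$$\sum_{i<l}\Big|\iint K^{(i)}T^{(l)}\Big|\le\tfrac12|I_0|^{3/2}m^{-1/2}.$$
Then $\iint KT\ge\frac12|I_0|^{3/2}\sqrt m$.

*Discretization.* Let $w$ be uniform on the centres $x_1,\dots,x_N$ of a partition of $I_0$ into $N$ equal dyadic cubes. For large $N$, all the $e_I$ used are constant on these cubes. The vectors $(\sqrt{|I_0|/N}\,e_I(x_j))_j$ are then orthonormal, so the matrix $\frac{|I_0|}N(T(x_j,x_k))$ has operator norm $1$. By trace duality,
$$\|A_w\|_1\ge\frac{|I_0|}{N^2}\sum_{j,k}K(x_j,x_k)T(x_j,x_k).$$
The right-hand side tends to $|I_0|^{-1}\iint KT$ as $N\to\infty$. Hence $\nu_U(K)\ge\frac12\sqrt{m|I_0|}$, and $m$ is arbitrarily large. □

We can now prove point 2 of Theorem 6.1. The space $\mathcal S^{d/2}$ embeds continuously in $\mathcal S^s$, and each $K\mapsto\|A_w\|_1$ is a continuous seminorm on $\mathcal S^s$. By Lemma 6.1 and the Banach–Steinhaus theorem, $\{\nu_U=\infty\}$ is a dense $G_\delta$.

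Intersect these sets over a countable base of nonempty open sets, and fix $K$ in the intersection. After scaling, $|K|\le1$. Then every $A_w$ has operator norm at most $1$, and $|\operatorname{tr}A_w|\le1$.

Let $(U_k)$ list the base, each member appearing infinitely often. We construct finite-dimensional spaces $V_k\subset\mathcal M$ by induction. Let $r=\dim(V_1+\dots+V_{k-1})$, and choose a design $w_k$ in $U_k$ with
$$\|A_{w_k}\|_1>2(k+r)+1.$$
Let $Y$ be the sum of the eigenspaces of $A_{w_k}$ with positive eigenvalues. Then
$$\operatorname{tr}(A_{w_k}|Y)=\tfrac12\big(\|A_{w_k}\|_1+\operatorname{tr}A_{w_k}\big)>k+r.$$
The space
$$Y_k=\{v\in Y:\langle\lambda_v,\mu\rangle_K=0\text{ for all }\mu\in V_1+\dots+V_{k-1}\}$$
has codimension at most $r$ in $Y$. Hence $\operatorname{tr}(A_{w_k}|Y_k)>k$. Set $V_k=\{\lambda_v:v\in Y_k\}$.

The $V_k$ are mutually orthogonal for $\langle\cdot,\cdot\rangle_K$, and the form is positive on each. So it is positive on $V=\sum_kV_k$. By Corollary 3.1, $P=P_V$ is closed in $C(E)$ and $K$ is $P$-conditionally positive.

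Since $Y_k\subset Z_{w_k}$ and $A_{w_k}$ is positive on $Z_{w_k}$, we have $t(w_k)>k$. By Proposition 5.1, every positive kernel $R$ equivalent to $K$ satisfies $\sup_{x\in U_k}R(x,x)>k$. So $R(x,x)$ is unbounded on every nonempty open set.

Finally, suppose that $R$ splits $\mathcal H_{K,P}$. Then $R$ is equivalent to $K$ and $\mathcal H_R\subset C(E)$. The function
$$R(x,x)=\sup\{f(x)^2:\|f\|_{\mathcal H_R}\le1\}$$
is finite and lower semicontinuous. By Baire's theorem it is bounded on some nonempty open set, which is a contradiction. □

## 7 Discussion

The two assertions of Theorem 1.1 behave differently when $P$ grows. In both of our settings, existence together with unicity requires exactly that $P$ be pointwise closed in the ambient space. The reduction to a positive kernel has a worst-case cost asymptotic to $\sqrt{\dim P}$. Among continuous functions on $[0,1]^d$, it is guaranteed for every closed $P$ above smoothness $d/2$, and it can fail at smoothness $d/2$.

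Two questions are left open here: the exact value of $C_n$ outside the five dimensions listed, and the continuous theory on spaces that are not locally compact.
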